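\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\newcommand{\ab}[1]{\langle#1\rangle}
\newcommand{\ra}{\rightarrow}
\newcommand{\Int}{{\cap}}
\newcommand{\Union}{{\uplus}}
\newcommand{\ags}{\mathcal{I}}
\newcommand{\fam}{\mathcal{G}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\langd}{\mathcal{L}^{\cap}}
\newcommand{\langcd}{\mathcal{L}^{\cap\uplus}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\mon}{\mathbb{M}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{Modal logics with intersection over universal classes of transitive frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Intersection over universal classes of transitive frames}
\institute{}
\maketitle

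\begin{abstract}
Modal logics with intersection, such as epistemic logics with distributed knowledge, have mostly been studied one base logic at a time. We prove a general decidability theorem. Each of finitely many agents may be given any equality-free universal frame condition that implies transitivity and is preserved under disjoint unions. The logic with intersection and transitive closure of union is then decidable, provided that any two groups indexing intersections are nested or disjoint. This covers the classical language with common knowledge and a single distributed knowledge operator, and the full language for two agents. The finite model property can fail, so the proof instead builds a finitely describable treelike model from idempotent ultrafilters. For families of groups that contain the set of all agents, the condition on groups is exact: whenever it fails, one fixed locally tabular extension of S4 gives an undecidable logic. With equality in the frame condition, the theorem fails already for two agents. We also give a strongly complete, in general infinite, axiomatization of the language without transitive closure over every universal class of frames.
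\end{abstract}

\section{Introduction}

Intersections of accessibility relations interpret distributed knowledge in epistemic logic \cite{FHMV1995}, role conjunction in description logic \cite{BHLS2017}, and the pooling of plausibility orders \cite{CGR2022}. The resulting logics are well understood over a short list of base logics, including K, T, S4, KD45 and S5 \cite{FHV1992,HM1992,hoek1992,MLS2026}. W\'ang and {\AA}gotnes \cite{WA2020} gave a uniform completeness proof for six base logics, with and without the transitive closure of union. They build a treelike \emph{standard model} whose states are paths of maximal consistent sets. They close by suggesting, without details, that the method reaches many other logics, S4.3 among them. This raises the question of what can be proved about intersection over base logics in general.

It helps to see what the known cases have in common. Reflexivity, symmetry, transitivity and Euclidicity are Horn conditions, so a tree has a least extension satisfying them, and the standard model is that extension. A condition such as the linearity of S4.3 has no least solution. Each agent has to \emph{choose} how to order infinitely many pairs of nodes. The choices of different agents are not independent, since an edge chosen by every member of a group belongs to the intersection.

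Without intersection there are general results. Transitive subframe logics have the finite model property \cite{Fine1985}. Michaliszyn and Otop \cite{MO2013} proved that unimodal logic is decidable over every class of transitive frames defined by a universal sentence, and decidability of complete logics transfers to fusions \cite{KW1991}. On the other hand, universal conditions can give undecidability if transitivity is dropped \cite{HS2011}, or if they link two transitive relations \cite{Mich2018}. Intersection is a link of this kind, and we know of no earlier general decidability theorem that allows it.

Call a frame condition \emph{admissible} if it is an equality-free universal sentence that implies transitivity and is preserved under disjoint unions. The conditions for K4, K45, S4, S4.3, S4F and S5, and for S4 with bounded depth or width, are admissible. Call a family of groups \emph{laminar} if any two of its members are nested or disjoint. For finitely many agents we prove the following.
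\begin{enumerate}
\item For all admissible conditions, possibly different for different agents, the logic with intersections over a laminar family and arbitrary transitive closures of unions is decidable (Theorem~\ref{thm:dec}). This is the main result.
\item A family containing the singletons and the set of all agents gives decidability for all admissible conditions \emph{if and only if} it is laminar (Corollary~\ref{cor:dich}). For the full language of \cite{WA2020}, the boundary thus lies between two and three agents.
\item Equality cannot be allowed in the main result, even for two agents (Theorem~\ref{thm:eq}).
\item Without transitive closure, a variant of the standard model gives an explicit, strongly complete and in general infinite axiomatization over every universal class of frames (Theorem~\ref{thm:comp}).
\end{enumerate}

The main result cannot be obtained from finite models (Example~\ref{ex:fmp}). We make the agents' choices homogeneous enough to be described by finite automata, and then apply Rabin's theorem \cite{Rabin1969}. Deciding universal sentences through homogeneous structures is an idea of Ramsey \cite{Ramsey1930}, and idempotent ultrafilters are a standard source of homogeneity \cite{HS2012}. The new step is a way of undoing the moves made in search of witnesses, which works simultaneously for all groups in a laminar family.

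Section~\ref{sec:pre} fixes the definitions. Completeness is proved in Section~\ref{sec:comp}, decidability in Section~\ref{sec:dec}, and the two undecidability results in Section~\ref{sec:undec}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Let $\ags$ be a finite nonempty set of agents. An \emph{index} is a nonempty subset of $\ags$. A \emph{family} is a set $\fam$ of indices containing all singletons. It is \emph{laminar} if any $I,J\in\fam$ satisfy $I\subseteq J$, $J\subseteq I$ or $I\cap J=\emptyset$.

\begin{definition}[languages]
For a family $\fam$, the two languages are
$$\begin{array}{ll}
(\langd_\fam)& \phi ::= p \mid \neg\phi \mid (\phi\ra\phi) \mid \Int_I\phi\\
(\langcd_\fam)\quad& \phi ::= p \mid \neg\phi \mid (\phi\ra\phi) \mid \Int_I\phi \mid \Union_H\phi
\end{array}$$
with $p$ a propositional variable, $I\in\fam$, and $H$ an arbitrary index. We write $\Diamond_I$ for $\neg\Int_I\neg$, and $\Box_i$ and $\Diamond_i$ for $\Int_{\{i\}}$ and $\Diamond_{\{i\}}$.
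\end{definition}

A model $M=(W,R,V)$ has a binary relation $R_i$ on $W$ for each agent, and a valuation $V$. We put $R_I=\bigcap_{i\in I}R_i$ and write $R_I(w)$ for the set of $R_I$-successors of $w$.

\begin{definition}[satisfaction]
The Boolean clauses are the usual ones, and
$$\begin{array}{l@{\quad}l@{\quad}l}
M,w\models\Int_I\phi&\text{iff}&M,w'\models\phi\text{ for all }w'\in R_I(w),\\
M,w\models\Union_H\phi&\text{iff}&M,w'\models\phi\text{ whenever }(w,w')\in(\bigcup_{i\in H}R_i)^+,
\end{array}$$
where $^+$ denotes transitive closure.
\end{definition}

\begin{definition}[admissible conditions]
A first-order sentence in one binary relation symbol is \emph{admissible} if it is universal, does not contain equality, implies transitivity, and is preserved under disjoint unions. Given admissible sentences $\bar\alpha=(\alpha_i)_{i\in\ags}$, an \emph{$\bar\alpha$-model} is a model with $(W,R_i)\models\alpha_i$ for every $i$.
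\end{definition}

The following formulas, which are relatives of Fine's subframe formulas \cite{Fine1985}, supply both examples and axioms.

\begin{definition}[diagrams]
A \emph{diagram} $D=(T,F)$ consists of a finite rooted tree $T$ with edges labelled by members of $\fam$, and a set $F$ of triples $(s,I,t)$ and pairs $(s,t)$, where $s,t\in T$ and $I\in\fam$. A \emph{realization} of $D$ in a frame is a map $f:T\to W$ such that
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $f(s)R_If(t)$ for every edge from $s$ to $t$ labelled $I$;
\item not $f(s)R_If(t)$ for $(s,I,t)\in F$, and $f(s)\neq f(t)$ for $(s,t)\in F$.
\end{enumerate}
Take a variable $p_s$ for each node and define, starting from the leaves,
$$\chi_s=p_s\wedge\bigwedge_{(s,I,t)\in F}\Int_I\neg p_t\wedge\bigwedge_{(s,t)\in F}\neg p_t\wedge\bigwedge_{s\xrightarrow{I}t}\Diamond_I\chi_t .$$
We write $\chi_D$ for the formula at the root.
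\end{definition}

\begin{proposition}[correspondence]\label{prop:corr}
A frame validates $\neg\chi_D$ iff $D$ has no realization in it.
\end{proposition}
\begin{proof}
If $\chi_D$ is true somewhere, choosing witnesses for its diamonds gives a realization. A realization $f$ makes $\chi_D$ true under $V(p_s)=\{f(s)\}$. \qed
\end{proof}

Hence K4, extended with finitely many axioms $\neg\chi_D$ for one-agent diagrams with no pairs in $F$, always has an admissible frame condition. These axioms express reflexivity, symmetry, Euclidicity, and for example
$$\begin{array}{ll}
xRy\wedge xRz\ra yRz\vee zRy&\text{(S4.3)},\\
xRy\wedge xRz\ra yRz\vee zRx&\text{(S4F)},\\
\bigwedge_{k<n}x_kRx_{k+1}\ra\bigvee_{k<n}x_{k+1}Rx_k\qquad&\text{(depth at most $n$)},\\
\bigwedge_{k\leq n}xRy_k\ra\bigvee_{k\neq l}y_kRy_l&\text{(width at most $n$)},
\end{array}$$
where the names refer to preorders.

\begin{example}[no finite models]\label{ex:fmp}
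Take two S4.3 agents, $I=\{1,2\}$, and
$$\theta=\Diamond_I(p\wedge\Int_I\neg q)\wedge\Diamond_I(q\wedge\Int_I\neg p).$$
Let $R_1$ be the linear order $x_0,y_0,z_0,x_1,y_1,z_1,\ldots$, and $R_2$ the disjoint union of the linear orders $x_n,z_n,y_n$. With $p$ true at the $y_n$ and $q$ at the $z_n$, the formula $\Box_1\Diamond_1\theta$ holds at $x_0$. In a finite model of this formula, $\theta$ would hold in a final $R_1$-cluster. Its two witnesses would be $R_1$-equivalent and $R_2$-comparable, hence $R_I$-comparable, which $\theta$ forbids.
\end{example}

\section{Logics over $\langd$}\label{sec:comp}

In this section $\fam$ is any family, and $\cls$ is any class of frames $(W,(R_i)_{i\in\ags})$ defined by universal sentences. Equality is allowed and transitivity is not required. We keep the canonical paths of \cite{WA2020}, and let first-order compactness choose the relations between them. The argument is in the spirit of Hodkinson's axiomatizations of elementary classes \cite{Hodkinson2006}.

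The system $\mathbf{L}_\cls$ has the propositional tautologies, modus ponens, axiom K and necessitation for each $\Int_I$, the axioms $\Int_I\phi\ra\Int_J\phi$ for $I\subseteq J$, and
\begin{center}
all substitution instances of $\neg\chi_D$, for $D$ with no realization in $\cls$.
\end{center}
It is sound by Proposition~\ref{prop:corr}. If $\cls$ is defined by one sentence, the set of these diagrams is decidable, since only frames with at most $|T|$ points need be inspected.

For maximal consistent sets, write $\Phi\rhd_I\Psi$ if $\Int_I\phi\in\Phi$ always implies $\phi\in\Psi$. Fix a maximal consistent set $\Phi_0$.

\begin{definition}[canonical paths, standard theory]
A \emph{canonical path} is a sequence $s=\ab{\Phi_0,I_0,\ldots,I_{n-1},\Phi_n}$ with $\Phi_k\rhd_{I_k}\Phi_{k+1}$ for all $k<n$. Put $\tail(s)=\Phi_n$. The \emph{standard theory} has a constant $c_s$ for each canonical path, and the sentences
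\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $c_sR_Ic_t$, if $t$ extends $s$ by one step labelled $I$;
\item $\neg\,c_sR_Ic_t$, if not $\tail(s)\rhd_I\tail(t)$;
\item $c_s\neq c_t$, if $\tail(s)\neq\tail(t)$.
\end{enumerate}
\end{definition}

\begin{lemma}[standardness]
The standard theory holds in a frame of $\cls$ in which every point is named by a constant.
\end{lemma}
\begin{proof}
The class $\cls$ is elementary and closed under substructures, so it suffices to satisfy each finite part of the theory in $\cls$. If this fails, there is an unrealizable diagram $D=(T,F)$ in which $T$ is a finite tree of canonical paths with root $\ab{\Phi_0}$, and $F$ comes from (ii) and (iii).

For each $(s,I,t)\in F$ pick $\psi\notin\tail(t)$ with $\Int_I\psi\in\tail(s)$. For each $(s,t)\in F$ pick $\psi\in\tail(s)\setminus\tail(t)$. Let $\theta_t$ be the conjunction of the formulas $\neg\psi$ picked for the members of $F$ ending in $t$. Then $\theta_t\in\tail(t)$, and $\tail(s)$ contains $\Int_I\neg\theta_t$ or $\neg\theta_t$, respectively. By induction from the leaves, substituting $\theta_t$ for each $p_t$ turns $\chi_s$ into a member of $\tail(s)$. At the root this contradicts an axiom. \qed
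\end{proof}

The \emph{standard model} is such a frame, with $p$ true at $c_s$ iff $p\in\tail(s)$. This is well defined by (iii).

\begin{lemma}[truth]
A formula $\phi$ is true at $c_s$ iff $\phi\in\tail(s)$.
\end{lemma}
\begin{proof}
By induction, where only $\Int_I\psi$ needs attention. If $\Int_I\psi\in\tail(s)$ and $c_sR_Ic_t$, then $\psi\in\tail(t)$ by (ii). If $\Int_I\psi\notin\tail(s)$, the usual existence lemma gives $\Psi$ with $\tail(s)\rhd_I\Psi$ and $\psi\notin\Psi$. By (i), extending $s$ with $\ab{I,\Psi}$ gives an $R_I$-successor. \qed
\end{proof}

\begin{theorem}[strong completeness]\label{thm:comp}
Let $\cls$ be a universal class of frames and $\Phi\cup\{\phi\}\subseteq\langd_\fam$. Then $\phi$ is a local consequence of $\Phi$ over $\cls$ iff $\Phi\vdash_{\mathbf{L}_\cls}\phi$.
\end{theorem}
\begin{proof}
Soundness was noted above. If $\Phi\nvdash\phi$, extend $\Phi\cup\{\neg\phi\}$ to $\Phi_0$ and apply the truth lemma to $\ab{\Phi_0}$. \qed
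\end{proof}

\section{Logics over $\langcd$ with laminar indices}\label{sec:dec}

Compactness says nothing about the shape of the relations it produces. For laminar families we now construct a standard model whose relations have a finite description.

Throughout the section $\fam$ is laminar, $\bar\alpha$ is admissible, and $\phi\in\langcd_\fam$ is true at a point $w^*$ of an $\bar\alpha$-model $M=(W,R,V)$. We may assume that $\phi$ contains a modality. Let $\Sigma$ be its set of subformulas, and $\tp(w)$ the set of members of $\Sigma$ true at $w$.

\subsection{Letters and moves}

\begin{definition}[letters]
Each formula $\Int_I\psi\in\Sigma$ is a \emph{letter} of index $I$. Each pair $(\Union_H\psi,i)$ with $\Union_H\psi\in\Sigma$ and $i\in H$ is a letter of index $\{i\}$. Let $A$ be the set of letters, $A_I$ the set of letters whose index includes $I$, and $A_i=A_{\{i\}}$.
\end{definition}

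Each letter $a$ has a \emph{distance} $d_a:W\to\nat\cup\{\infty\}$. For $a=\Int_I\psi$, it is $0$ where $\psi$ is false and $\infty$ elsewhere. For $a=(\Union_H\psi,i)$, let $d_a(w)$ be the least $k\geq0$ for which there is a path
$$w=w_0\,R_{j_1}w_1\cdots R_{j_k}w_k$$
with $\psi$ false at $w_k$, all $j_l\in H$, and no two neighbours equal in $i,j_1,\ldots,j_k$. If there is no such path, $d_a(w)=\infty$.

A letter $a$ of index $I$ is \emph{pending} at $w$ if $d_a$ is finite somewhere in $R_I(w)$. In that case let $h_a(w)$ be a point of $R_I(w)$ with least $d_a$. Otherwise let $h_a(w)=w$. Write $\Delta_I(w)$ for the set of letters of index exactly $I$ that are pending at $w$.

\begin{proposition}\label{prop:pending}
Let $\eta=\Union_H\psi\in\Sigma$ in clauses 2 and 3.
\begin{enumerate}
\item If $wR_Iw'$, then $\Delta_I(w')\subseteq\Delta_I(w)$.
\item If $\eta$ is false at $w$, then $(\eta,i)$ is pending at $w$ for some $i\in H$.
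\item If $a=(\eta,i)$ and $0<d_a(w)<\infty$, then some $b=(\eta,j)$ with $j\neq i$ is pending at $w$ and has $d_b(h_b(w))<d_a(w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Clause 1 is transitivity. For clause 2, a shortest nonempty path to a point falsifying $\psi$ never uses an agent twice in a row, again by transitivity. For clause 3, let $j$ be the first agent on a path of length $d_a(w)$. \qed
\end{proof}

We shall modify the witness functions $h_a$ so that those available to one agent generate a finite monoid. For this their values must be allowed to be ultrafilters.

Let $\beta X$ be the compact Hausdorff space of ultrafilters on a set $X$, with points identified with principal ultrafilters. For $u\in\beta X$, write $(\forall^ux)P(x)$ if $\{x\mid P(x)\}\in u$. This quantifier commutes with the Boolean connectives. If $f$ maps $X$ to a finite set, $f(u)$ denotes the value that $f$ takes $u$-almost everywhere. This defines $\tp(u)$ and $\Delta_I(u)$ for $u\in\beta W$.

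\begin{definition}[moves]
A \emph{move} on $X$ is a map $g:X\to\beta X$, written $x\mapsto x\cdot g$. It extends continuously to $\beta X$ by
\begin{equation}\label{eq:ext}
(\forall^{u\cdot g}y)P(y)\quad\text{iff}\quad(\forall^ux)(\forall^{x\cdot g}y)P(y).
\end{equation}
Moves form a monoid under $x\cdot gh=(x\cdot g)\cdot h$, and this monoid acts on $\beta X$. For a preorder $\preceq$ on $X$, let $E(\preceq)$ be the submonoid of moves $g$ with $\{y\mid x\preceq y\}\in x\cdot g$ for all $x$.
\end{definition}

Functions $X\to X$ are moves. If $g$ and $g'$ agree $u$-almost everywhere, then $u\cdot g=u\cdot g'$.

The next lemma is an instance of the structure theory of compact semigroups \cite[Chapters 1 and 2]{HS2012}. We use the Ellis--Numakura lemma: a nonempty compact Hausdorff semigroup in which all maps $g\mapsto gh$ are continuous contains an idempotent.

\begin{lemma}[undoing]\label{lem:undo}
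There is an idempotent $e\in E(\preceq)$ such that for every $g\in E(\preceq)$ some $r\in E(\preceq)$ satisfies $re=r$ and $egr=e$.
\end{lemma}
\begin{proof}
The monoid $E=E(\preceq)$ is closed in $(\beta X)^X$, and the maps $g\mapsto gh$ are continuous. Take a minimal nonempty closed left ideal $L$ and an idempotent $e\in L$. For $y\in eEe\subseteq L$, the closed left ideal $Ey$ equals $L$. So $xy=e$ for some $x$, and then $(exe)y=e$. Thus every element of the monoid $eEe$ has a left inverse, and $eEe$ is a group. Let $r$ be the inverse of $ege$. \qed
\end{proof}

For $I\in\fam$, put $w\preceq_Iw'$ iff either $w=w'$, or $wR_Iw'$ and $\Delta_I(w)=\Delta_I(w')$. Fix an idempotent $e_I\in E(\preceq_I)$ as in the lemma.

\subsection{Registers}

Before choosing a witness for a letter of index $I$, we try to undo everything done since the previous such choice began. This will succeed unless $\Delta_I$ has shrunk, which can happen only boundedly often. A register for $I$ remembers what has to be undone.

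By induction on $I\in\fam$, from larger indices to smaller ones, we define a finite set $\mathit{Reg}_I$ and, for each $a\in A_I$, a move, also written $a$, on
$$X_I=W\times Q_I,\qquad Q_I=\textstyle\prod_{J\in\fam,\,J\supseteq I}\mathit{Reg}_J.$$
Let $\mon_I$ be the monoid generated by these moves. As $Q_I$ is finite, $\beta X_I=\beta W\times Q_I$. We call its elements \emph{configurations}. The induction maintains two facts: $\mon_I$ is finite, and
\begin{equation}\label{eq:up}
\text{the first component of $(w,q)\cdot m$ contains $R_I(w)\cup\{w\}$, for all $m\in\mon_I$.}
\end{equation}

By laminarity, the members of $\fam$ that properly include $I$ form a chain. If it has a least member $J$, put $Q^+=Q_J$ and $\mon^+=\mon_J$. Then $A_I$ consists of $A_J$ and the letters of index $I$. If the chain is empty, let $Q^+$ be a singleton and $\mon^+$ the trivial monoid.

The set $\mathit{Reg}_I$ consists of two symbols $0$ and $1$, and all triples $(b,m,\Delta)$ where $b$ is a letter of index $I$, $m\in\mon^+$, and $\Delta$ is a set of letters of index $I$. We write $\zero$ for a tuple of registers that are all $0$.

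For such $b$ and $m$, let $w\cdot g_{b,m}$ be the first component of $(h_b(w),\zero)\cdot m$. Put
$$w\cdot g^\circ_{b,m}=\begin{cases}w\cdot g_{b,m}&\text{if }\Delta_I(w\cdot g_{b,m})=\Delta_I(w),\\ w&\text{otherwise.}\end{cases}$$
Then $g^\circ_{b,m}\in E(\preceq_I)$, by (\ref{eq:up}) for $\mon^+$. Lemma~\ref{lem:undo} gives $r_{b,m}\in E(\preceq_I)$ with
$$r_{b,m}e_I=r_{b,m}\qquad\text{and}\qquad e_I\,g^\circ_{b,m}\,r_{b,m}=e_I.$$

\begin{definition}[action of letters]
Let $a\in A_I$ and $c=(u,q,t)\in\beta W\times Q^+\times\mathit{Reg}_I$. If the index of $a$ properly includes $I$, then
\begin{itemize}[leftmargin=3em]
\item[(R1)] $c\cdot a=((u,q)\cdot a,\,t')$, where $t'=(b,ma,\Delta)$ if $t=(b,m,\Delta)$, and $t'=t$ if $t\in\{0,1\}$.
\end{itemize}
If the index of $a$ is $I$, then
\begin{itemize}[leftmargin=3em]
\item[(R2)] $c\cdot a=(u\cdot h_a,\,\zero,\,1)$, if $t=0$;
\item[(R3)] $c\cdot a=(u\cdot r_{b,m}h_a,\,\zero,\,(a,\mathrm{id},\Delta))$, if $t=(b,m,\Delta)$ and $\Delta_I(u)=\Delta$;
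\item[(R4)] $c\cdot a=(u\cdot e_Ih_a,\,\zero,\,(a,\mathrm{id},\Delta_I(u)))$, in all other cases.
\end{itemize}
\end{definition}

For principal $u$ these clauses define a move on $X_I$. Its extension to $\beta X_I$ obeys the same clauses, because $\Delta_I(w)=\Delta_I(u)$ for $u$-almost all $w$. Property (\ref{eq:up}) follows from transitivity. The next lemma completes the induction.

\begin{lemma}[finiteness]\label{lem:fin}
The monoid $\mon_I$ is finite, and a bound on its size can be computed from $\phi$ and $\fam$ alone.
\end{lemma}
\begin{proof}
Let $\ell=|A|$ and $s=|\mon^+|$. From any configuration, (R1) alone reaches at most $s$ configurations. For $u$ with $u\cdot e_I=u$ and $a$ of index $I$, put
$$\ab{u,a}=(u\cdot h_a,\,\zero,\,(a,\mathrm{id},\Delta_I(u))).$$
Clauses (R3) and (R4) always produce a configuration $\ab{u',a}$, with $u'$ independent of $a$. This is because $r_{b,m}$ and $e_I$ preserve $\Delta_I$ and are unchanged by right multiplication with $e_I$.

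Start at $\ab{u,b}$ and apply (R1) along a word with value $m\in\mon^+$. The result has first component $u\cdot g_{b,m}$ and register $(b,m,\Delta_I(u))$. By (\ref{eq:up}) and Proposition~\ref{prop:pending}.1, $\Delta_I(u\cdot g_{b,m})\subseteq\Delta_I(u)$. Now read a letter $a$ of index $I$.
\begin{itemize}
\item If the inclusion is strict, (R4) gives $\ab{u',a}$ with $\Delta_I(u')\subsetneq\Delta_I(u)$.
\item Otherwise $\Delta_I(w\cdot g_{b,m})=\Delta_I(w)$ for $u$-almost all $w$. So $u\cdot g_{b,m}=u\cdot g^\circ_{b,m}$, and
$$u\cdot g_{b,m}r_{b,m}=u\cdot e_I\,g^\circ_{b,m}\,r_{b,m}=u\cdot e_I=u.$$
Hence (R3) gives $\ab{u,a}$, with the same $u$.
\end{itemize}
For fixed $u$ with $|\Delta_I(u)|\leq k$, the configurations $\ab{u,b}$ therefore together reach at most $f(k)$ configurations, where $f(-1)=0$ and $f(k)=\ell s(1+f(k-1))$.

An arbitrary configuration reaches at most $s+\ell s^2$ configurations before the second letter of index $I$, and that letter is governed by (R3) or (R4). So every orbit has at most $n=(s+\ell s^2)(1+f(\ell))$ elements. Consequently, two words that act alike in every deterministic automaton over $A_I$ with at most $n$ states define the same element of $\mon_I$. There are finitely many such automata, and the size of the product of their transformation monoids is a computable bound. \qed
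\end{proof}

We now keep all registers at once. Let $X=W\times\prod_{I\in\fam}\mathit{Reg}_I$. A letter $a$ of index $G$ acts on $X$ as follows. The first component and the registers of indices including $G$ change as in $X_G$. The register of each $I\subsetneq G$ changes as in (R1). The registers of indices disjoint from $G$ become $0$. We apply $\tp$ and $\Delta_I$ to configurations through their first components.

\begin{proposition}\label{prop:action}
The action on $X$ has the following properties.
\begin{enumerate}
\item The projection $X\to X_{\{i\}}$ commutes with every letter in $A_i$.
\item If $a$ has index $I$ and is pending at $w$, then the first component of $(w,q)\cdot a$ contains $\{w'\in R_I(w)\mid d_a(w')<\infty\}$.
\item If $q$ was produced by a letter of index $\{i\}$, and $b$ has index $\{j\}\neq\{i\}$, then the first component of $(w,q)\cdot b$ is $h_b(w)$.
\end{enumerate}
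\end{proposition}
\begin{proof}
Clause 1 follows from (R1). For clause 2, the first component is $w\cdot gh_a$ for some $g\in E(\preceq_I)$, and $a$ is still pending at every point $\preceq_I$-above $w$. In clause 3 the register of $\{j\}$ is $0$, so (R2) applies. \qed
\end{proof}

\subsection{Standard models}

A word $x\in A^*$ sends a configuration $c\in\beta X$ to $c\cdot x$. To define relations between words we take an iterated limit. Order $A$ linearly and $A^*$ lexicographically, with a word preceding its extensions.

Let $P$ be a property of families $(\xi_x)_{x\in A^*}$ in $X$ that depends only on the members indexed by a finite prefix-closed set $T$. List $T$ in increasing order as $\varepsilon,x_1a_1,\ldots,x_ka_k$, where $a_j\in A$. We write $c\Vdash P$ if
$$(\forall^c\xi_\varepsilon)(\forall^{\xi_{x_1}\cdot a_1}\xi_{x_1a_1})\cdots(\forall^{\xi_{x_k}\cdot a_k}\xi_{x_ka_k})\,P.$$
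Adding a leaf to $T$ adds a vacuous quantifier, so the choice of $T$ does not matter. The relation $\Vdash$ commutes with the Boolean connectives. In particular, \emph{finitely many properties forced by $c$ hold together in some actual family}. We write $w_x$ for the first component of $\xi_x$.

\begin{definition}[blocks]
The \emph{block} $B_i(c)$ is the labelled frame on $A_i^*$ in which $x$ sees $y$ iff $c\Vdash w_xR_iw_y$, and $x$ has the label $\tp(c\cdot x)$. Its \emph{part at} $v\in A_i^*$ is its restriction to $vA_i^*$, with the prefix $v$ deleted.
\end{definition}

By (\ref{eq:ext}), the label of $x$ is the value that $c$ forces $\tp(w_x)$ to have. Let $\mu_i:A_i^*\to\mon_{\{i\}}$ be the natural homomorphism. Call two words \emph{split} if their longest common prefix is empty.

\begin{lemma}[blocks]\label{lem:block}
Let $c\in\beta X$ and $i\in\ags$.
\begin{enumerate}
\item $B_i(c)$ satisfies $\alpha_i$.
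\item For $a\in A_i$, the part of $B_i(c)$ at $a$ is $B_i(c\cdot a)$.
\item For split $x,y\in A_i^*$, whether $x$ sees $y$ in $B_i(c)$ depends only on $c$, $\mu_i(x)$, $\mu_i(y)$, and whether $x\leq y$.
\item $B_i(\xi)=B_i(c)$ for $c$-almost all $\xi\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a finite subset of $A_i^*$, choose a family having all the forced edges and non-edges on it. The map $x\mapsto w_x$ preserves and reflects the relation. Since $\alpha_i$ is universal and equality-free, clause 1 follows.

Let $x\leq y$ be split. In lexicographic order, the prefixes of $v$ come first, then the remaining prefixes of $vx$, and then those of $vy$. Contracting each of these three runs of quantifiers by (\ref{eq:ext}), we get
\begin{equation}\label{eq:pair}
c\Vdash P(\xi_{vx},\xi_{vy})\quad\text{iff}\quad(\forall^{c\cdot v}\xi)(\forall^{\xi\cdot x}\xi')(\forall^{\xi\cdot y}\xi'')\,P(\xi',\xi'').
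\end{equation}
This gives clause 2. Suppose that $v,x,y\in A_i^*$ and that $P$ concerns only first components. By Proposition~\ref{prop:action}.1, the right-hand side can be evaluated in $X_{\{i\}}$, so it depends on $v,x,y$ only through their images under $\mu_i$. Taking for $P$ the relation $R_i$ and its converse gives clause 3.

It also shows that a block is determined by two subsets of $\mon_{\{i\}}^3$ and a map from $\mon_{\{i\}}$ to sets of subformulas. By Lemma~\ref{lem:fin} there are finitely many blocks, so $B_i(\xi)$ is constant $c$-almost everywhere. The constant is $B_i(c)$, because $c\Vdash P$ iff $(\forall^c\xi)\,\xi\Vdash P$. \qed
\end{proof}

A limit of points at finite distance from a witness need not be at finite distance itself. Clause 4 lets us replace such a limit by a point of $W$ without changing its block.

\begin{definition}[standard models]
Define configurations $c_v\in\beta X$ for $v\in A^*$ as follows.
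\begin{itemize}
\item $c_\varepsilon=(w^*,\zero)$.
\item If $a=\Int_I\psi$, then $c_{va}=c_v\cdot a$.
\item If $a=(\Union_H\psi,i)$ and $c_v\cdot a=(u,q)$, then $c_{va}=(w,q)$, where $w\in W$ has least $d_a$ among the points with $B_i(w,q)=B_i(u,q)$.
\end{itemize}
The \emph{standard model} $\mathsf{M}$ has domain $A^*$, makes $p$ true at $v$ iff $p\in\tp(c_v)$, and has the relations
$$\sR_i=\{(vx,vy)\mid v\in A^*,\ x\text{ sees }y\text{ in }B_i(c_v)\}.$$
\end{definition}

\begin{lemma}[standardness]\label{lem:st}
$\mathsf{M}$ is an $\bar\alpha$-model. For every $v$ and $i$, the map $x\mapsto vx$ is an isomorphism from $B_i(c_v)$ onto the restriction of $\sR_i$ to $vA_i^*$, with each node $v'$ labelled by $\tp(c_{v'})$.
\end{lemma}
\begin{proof}
For every $a\in A_i$ we have $B_i(c_{va})=B_i(c_v\cdot a)$. By Lemma~\ref{lem:block}.2 and induction, $B_i(c_{vx})$ is the part of $B_i(c_v)$ at $x$, for all $x\in A_i^*$. The sets $v_0A_i^*$, where $v_0$ does not end in a letter of $A_i$, partition $A^*$. Hence $(A^*,\sR_i)$ is the disjoint union of the labelled copies of the blocks $B_i(c_{v_0})$ on these sets. This gives the second claim. The first follows from Lemma~\ref{lem:block}.1 and preservation under disjoint unions. \qed
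\end{proof}

\begin{lemma}[existence]\label{lem:ex}
Let $v\in A^*$.
\begin{enumerate}
\item If $\Int_I\psi\in\Sigma\setminus\tp(c_v)$, then $\psi\notin\tp(c_{v'})$ for some $v'\in\sR_I(v)$.
\item If $\Union_H\psi\in\Sigma\setminus\tp(c_v)$, then $\psi\notin\tp(c_{v'})$ for some $v'$ with $(v,v')\in(\bigcup_{i\in H}\sR_i)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $a\in\Delta_I(c_v)$. By Proposition~\ref{prop:action}.2, $c_v\Vdash w_\varepsilon R_Iw_a$, so $v\,\sR_I\,va$. Moreover $d_a$ is finite almost everywhere for the first component of $c_v\cdot a$. Taking $a=\Int_I\psi$ proves clause 1.

For clause 2, let $\eta=\Union_H\psi$. By Proposition~\ref{prop:pending}.2, some $a=(\eta,i)$ lies in $\Delta_{\{i\}}(c_v)$. Then $v\,\sR_i\,va$, and Lemma~\ref{lem:block}.4 shows that $c_{va}=(w,q)$ with $d_a(w)<\infty$. If $d_a(w)=0$ we are done. Otherwise take $b=(\eta,j)$ from Proposition~\ref{prop:pending}.3. It is pending at $w$, so $va\,\sR_j\,vab$. By Proposition~\ref{prop:action}.3, $c_{va}\cdot b=(h_b(w),q')$ for some $q'$. Hence $c_{vab}=(w',q')$ with
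$$d_b(w')\leq d_b(h_b(w))<d_a(w).$$
Repeating this step, we arrive at distance $0$. \qed
\end{proof}

\begin{lemma}[truth]\label{lem:truth}
For $\theta\in\Sigma$ and $v\in A^*$, we have $\mathsf{M},v\models\theta$ iff $\theta\in\tp(c_v)$.
\end{lemma}
\begin{proof}
We first show that if $v\,\sR_I\,v'$, then $M$ has points $wR_Iw'$ with $\tp(w)=\tp(c_v)$ and $\tp(w')=\tp(c_{v'})$. Write $v=zx$ and $v'=zy$ with $x,y$ split. For each $i\in I$, the definition of $\sR_i$ gives $x,y\in A_i^*$. By Lemma~\ref{lem:st}, the one configuration $c_z$ forces $w_xR_iw_y$ for all $i\in I$, and forces the required values of $\tp(w_x)$ and $\tp(w_y)$. Some family has all these properties.

It follows that $\Int_I\psi\in\tp(c_v)$ and $v\,\sR_I\,v'$ imply $\psi\in\tp(c_{v'})$. Likewise, $\Union_H\psi\in\tp(c_v)$ and $v\,\sR_i\,v'$ with $i\in H$ imply $\psi,\Union_H\psi\in\tp(c_{v'})$. The lemma now follows by induction on $\theta$, with Lemma~\ref{lem:ex} for the converse directions. \qed
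\end{proof}

\subsection{Decidability}

\begin{definition}[regular models]
A model on $A^*$ is \emph{$N$-regular} if for each $i$ there are a homomorphism $\mu_i$ from $A_i^*$ to a monoid of size at most $N$, and sets $P_i(m,m',\delta)\subseteq A^*$, such that for all $v$ and all split $x,y$,
$$vx\,R_i\,vy\quad\text{iff}\quad x,y\in A_i^*\ \text{ and }\ v\in P_i(\mu_i(x),\mu_i(y),\delta),$$
where $\delta$ is the truth value of $x\leq y$.
\end{definition}

We use Rabin's theorem \cite{Rabin1969}: for a finite alphabet $A$, the monadic second-order theory of $A^*$ with the successor functions $v\mapsto va$ is decidable, uniformly in $A$.

\begin{theorem}[decidability]\label{thm:dec}
There is an algorithm which, given a laminar family $\fam$, admissible sentences $\bar\alpha$ and a formula $\phi\in\langcd_\fam$, decides whether $\phi$ is satisfiable in an $\bar\alpha$-model.
\end{theorem}
\begin{proof}
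Compute a bound $N$ for the monoids $\mon_{\{i\}}$ by Lemma~\ref{lem:fin}. If $\phi$ is satisfiable, then it is true at $\varepsilon$ in an $N$-regular $\bar\alpha$-model, by Lemmas~\ref{lem:block}.3, \ref{lem:st} and \ref{lem:truth}. It therefore suffices to decide whether such a model exists.

Up to isomorphism there are finitely many choices of monoids and homomorphisms. Fix one. Longest common prefixes, the lexicographic order, and membership of the word between two nodes in a given regular language are definable in monadic second-order logic. So each $R_i$ is definable from the finitely many sets $P_i(m,m',\delta)$. The sentences $\alpha_i$ are first-order, and transitive closure is monadically definable. Thus one sentence expresses that there are sets $P_i(m,m',\delta)$ and a valuation of the variables of $\phi$ for which all $\alpha_i$ hold and $\phi$ is true at $\varepsilon$. Rabin's theorem decides this sentence. \qed
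\end{proof}

\begin{corollary}
For all admissible $\bar\alpha$, with seriality optionally required of some agents, satisfiability is decidable for
\begin{enumerate}
\item the language with all $\Box_i$, all $\Union_H$ and the single intersection $\Int_\ags$;
\item the full language, if there are two agents.
\end{enumerate}
\end{corollary}
\begin{proof}
Both families are laminar. To make $R_i$ serial, add the conjunct $\Diamond_i\top\wedge\Union_\ags\Diamond_i\top$ and pass to the generated submodel. \qed
\end{proof}

\section{Logics with overlapping indices or equality}\label{sec:undec}

Both results of this section use two-counter machines. A machine has finitely many states, including an initial state $p_0$, and finitely many transitions $\tau=(p,o_1,o_2,p')$. Each $o_k$ is one of four relations on $\nat$: increment, decrement, the zero test $\{(0,0)\}$, or identity. The transition gives a step from $(p,m_1,m_2)$ to $(p',m_1',m_2')$ whenever $(m_k,m_k')\in o_k$ for both $k$.

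For deterministic machines it is undecidable whether the run from $(p_0,0,0)$ is infinite. It is also undecidable whether this run reaches $(p_f,0,0)$, where $p_f$ is a given state with no outgoing transition \cite{Minsky1967}.

\subsection{Overlapping indices}

In a preorder, write $x<y$ if $xRy$ and not $yRx$. A \emph{full chain} from $r$ is a tuple $(x_1,x_2,x_3,x_4)$ with $r<x_1<x_2<x_3<x_4$.

\begin{definition}[the logic Z]
A \emph{Z frame} is a preorder satisfying two conditions.
\begin{itemize}[leftmargin=3em]
\item[(Z1)] There is no chain $x_0<x_1<\cdots<x_5$.
\item[(Z2)] Suppose there are six full chains from one point, of the forms
$$\begin{array}{lll}
(\cdot,a_1,b_1,\cdot),\quad&(\cdot,a_2,b_2,\cdot),\quad&(\cdot,a_3,\cdot,\cdot),\\
(\cdot,\cdot,b_3,\cdot),&(d,\cdot,\cdot,\cdot),&(\cdot,\cdot,\cdot,e).
\end{array}$$
Suppose that $a_jRa_l$ and $b_jRb_l$ fail for all $j\neq l$, and that $dRa_j$ and $b_jRe$ fail for all $j$. Then $a_3Rb_3$.
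\end{itemize}
A \emph{Z model} is a model in which every $(W,R_i)$ is a Z frame.
\end{definition}

Each condition excludes one diagram without pairs, so the frame condition is admissible. The logic Z, which is S4 with the two corresponding axioms, has finite depth. It is therefore locally tabular and decidable \cite{CZ1997}.

\begin{theorem}[undecidability]\label{thm:undec}
Suppose $I,J,K\in\fam$, the sets $I\cap J$, $I\setminus J$ and $J\setminus I$ are nonempty, and $I\cup J\subseteq K$. Then satisfiability of $\langd_\fam$-formulas in Z models is undecidable.
\end{theorem}
\begin{proof}
Fix an agent in $I\cap J$ and call it $1$. Take a deterministic machine. By subdividing transitions, we may assume that each joins two different states, and that no two join the same unordered pair of states. Let $C$ be the set of machine configurations connected to $(p_0,0,0)$ by steps taken in either direction. By determinism, $(p_f,0,0)\in C$ iff the run reaches $(p_f,0,0)$. We construct a formula that is satisfiable iff $(p_f,0,0)\notin C$.

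A member $(p,m_1,m_2)$ of $C$ will be stored as an $R_1$-edge from a point $a_p^{m_1}$ to a point $b_p^{m_2}$, and (Z2) will propagate these edges. (For another encoding of two dimensions by pairs of worlds, see \cite{Mich2026}.)

\medskip\noindent\emph{Points.} We use the following names, where $p$ ranges over states and $\tau$ over transitions:
$$\begin{array}{c|c|c|c|c|c}
\text{level}&0&1&2&3&4\\\hline
\text{names}&\ s_0,\ldots,s_4\ &\ z_1,d_\tau\ &\ z_2,a_p,a_\tau\ &\ z_3,b_p,b_\tau\ &\ z_4,e_\tau
\end{array}$$
We also write $z_0$ for $s_4$. Let $U$ contain a point $x^n$ for every name $x$ and \emph{stage} $n\in\nat$. For $\tau=(p,o_1,o_2,p')$, at most one $(m,m')\in o_1$ has $\min(m,m')=n$. If there is one, put
$$\tr(d_\tau^n)=\{a_\tau^0,\ a_p^m,\ a_{p'}^{m'}\},$$
and otherwise put $\tr(d_\tau^n)=\emptyset$. Define $\tr(e_\tau^n)$ in the same way from $o_2$ and the $b$'s.

Let $I_n$ be $I$ for even $n$ and $J$ for odd $n$. Put $G_0=I\setminus\{1\}$, and $G_n=I_n\setminus I_{n+1}$ for $n>0$. Stages come in three \emph{kinds}: zero, odd, and positive even. Take one variable for each name and kind, and let $[x]$ be the variable of the point $x\in U$.

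\medskip\noindent\emph{The formula.} Let $\Gamma$ consist of the following implications, for all $n$.
\begin{itemize}[leftmargin=3em]
\item[(F1)] $[x]\ra\Diamond_K[y]$, in these cases:
 \begin{itemize}
 \item $(x,y)=(s_j^n,s_{j+1}^n)$;
 \item $x=z_l^n$, and $y$ has stage $n$ and level $l+1$;
 \item $x$ has stage $n$ and level $l\in\{1,2,3\}$, and $y=z_{l+1}^n$;
 \item $(x,y)$ is $(a_\tau^0,b_\tau^0)$ or $(a_{p_0}^0,b_{p_0}^0)$.
 \end{itemize}
\item[(F2)] $[s_4^n]\ra\Diamond_{I_n}[s_0^{n+1}]$.
\item[(F3)] $[s_{j+1}^n]\ra\Box_k\neg[s_j^n]$, for $k\in G_n$.
\item[(F4)] $[x]\ra\Box_1\neg[y]$, in these cases:
 \begin{itemize}
 \item $y$ has a lower level than $x$;
 \item $x$ and $y$ have the same positive level and different names;
 \item $x=d_\tau^n$ and $y=a_\tau^0\in\tr(x)$, or $y=e_\tau^n$ and $x=b_\tau^0\in\tr(y)$;
 \item $(x,y)=(a_{p_f}^0,b_{p_f}^0)$.
 \end{itemize}
\item[(F5)] $[d_\tau^n]\ra\Int_{I_n}\neg[a_p^m]$ for $a_p^m\in\tr(d_\tau^n)$, and $[b_p^m]\ra\Int_{I_n}\neg[e_\tau^n]$ for $b_p^m\in\tr(e_\tau^n)$, where $p$ is a state.
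\end{itemize}
The set $\Gamma$ is finite and computable, since only the kind of $n$ matters. Put $\phi=[s_0^0]\wedge\Box_1\bigwedge\Gamma$.

\medskip\noindent\emph{A model, if $(p_f,0,0)\notin C$.} The domain is $U$, and each variable is true at the points of its name and kind. Call the pairs $(a_\tau^0,b_\tau^0)$, and the pairs $(a_p^{m_1},b_p^{m_2})$ with $(p,m_1,m_2)\in C$, \emph{matched}. Let $xR_1y$ if $x=y$, or $x$ has level $0$, or $x$ has a lower level than $y$, with three exceptions:
\begin{itemize}
\item a point $d_\tau^n$ does not see the members of $\tr(d_\tau^n)$;
\item the members of $\tr(e_\tau^n)$ do not see $e_\tau^n$;
\item an $a$-point sees a $b$-point only if the pair is matched.
\end{itemize}
The exceptions concern consecutive positive levels only, so $R_1$ is a preorder. It satisfies (Z1), and the $l$-th member of any full chain has level $l$.

Under the premises of (Z2), therefore, $\{a_1,a_2,a_3\}=\tr(d)$ and $\{b_1,b_2,b_3\}=\tr(e)$, and the pairs $(a_1,b_1)$ and $(a_2,b_2)$ are matched. Matched points have equal subscripts, and any two of the subscripts $\tau,p,p'$ determine the transition. So $d$ and $e$ belong to the same transition $\tau$, and the three pairs $(a_j,b_j)$ are, in some order,
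$$(a_\tau^0,b_\tau^0),\qquad(a_p^{m_1},b_p^{m_2}),\qquad(a_{p'}^{m_1'},b_{p'}^{m_2'})$$
for a step from $(p,m_1,m_2)$ to $(p',m_1',m_2')$. The first is matched, and the second is matched iff the third is. Since two are matched, all are. This proves (Z2).

By the \emph{$n$-ladder} on a set including stage $n$ we mean the total preorder with $s_0^n<s_1^n<s_2^n<s_3^n$ and all other points in one cluster above these. For $k\neq1$, define $R_k$ as follows.
\begin{itemize}
\item If $k\in I\setminus J$, it is the disjoint union, over even $n$, of the $n$-ladders on stages $n$ and $n+1$.
\item If $k\in J\setminus I$, it is the same union over odd $n$, together with one cluster on stage $0$.
\item If $k\in I\cap J$, it is the $0$-ladder on $U$.
\item Otherwise it is $U\times U$.
\end{itemize}
These relations satisfy (Z1). They satisfy (Z2) because any two successors of a point are comparable.

Formulas (F1)--(F4) hold everywhere by inspection, the last case of (F4) because $(p_f,0,0)\notin C$. For (F5), let $n'$ have the kind of $n$. As $I_n\setminus I_{n+1}\neq\emptyset$, an $R_{I_n}$-edge with one end in stage $n'$ has its other end in stage $n'$ or $n'+1$. These two stages have different kinds. So an edge violating (F5) would join $d_\tau^{n'}$ or $e_\tau^{n'}$ with a member of its own triple, and $R_1$ has no such edge. Hence $\phi$ is true at $s_0^0$.

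\medskip\noindent\emph{The converse.} Let $\phi$ be true at $r$ in a Z model. Choose points $f(x)$ satisfying $[x]$, for $x\in U$, starting with $f(s_0^0)=r$. Use (F1) to choose $f(s_{j+1}^n)$ from $f(s_j^n)$, and (F2) to choose $f(s_0^{n+1})$ from $f(s_4^n)$. Use (F1) to choose the points of stage $n$ and level $l+1$ from $f(z_l^n)$, except that $f(b_\tau^0)$ and $f(b_{p_0}^0)$ are chosen from $f(a_\tau^0)$ and $f(a_{p_0}^0)$. All these steps stay in $R_1(r)$, where $\Gamma$ holds.

Let $k\in I_n\setminus\{1\}$. The images of the points of positive level in stages $n$ and $n+1$ are $R_k$-successors of $f(s_4^n)$. If $k\in G_n$, then $f(s_4^n)$ ends a strict $R_k$-chain of five points, by (F3). Otherwise $k\in I\cap J$, and $f(s_4^0)$ ends such a chain and sees $f(s_4^n)$. In both cases (Z1) puts all these images in one $R_k$-cluster. So $R_{I_n}$ and $R_1$ agree on them. By (F4) and (F5), we conclude that
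$$\text{not }f(d_\tau^n)R_1f(x)\text{ for }x\in\tr(d_\tau^n),\qquad\text{not }f(x)R_1f(e_\tau^n)\text{ for }x\in\tr(e_\tau^n).$$

If $x$ has level $l>0$, then $f(x)$ is the $l$-th member of a full $R_1$-chain from $r$. The lower part comes from the construction, the upper part from (F1), and strictness from (F4). If an $a$-point's image sees a $b$-point's image, their chains combine into a full chain through both. Also, by (F4), the images of the members of a triple are pairwise unrelated.

Now consider a step by $\tau$ from $(p,m_1,m_2)$ to $(p',m_1',m_2')$. Since $f(a_\tau^0)R_1f(b_\tau^0)$, applying (Z2) to the two triples of this step gives
$$f(a_p^{m_1})\,R_1\,f(b_p^{m_2})\quad\text{iff}\quad f(a_{p'}^{m_1'})\,R_1\,f(b_{p'}^{m_2'}).$$
The edge is present for $(p_0,0,0)$, hence for every member of $C$. By (F4) it is absent for $(p_f,0,0)$. \qed
\end{proof}

\begin{corollary}[dichotomy]\label{cor:dich}
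For a family $\fam$ with $\ags\in\fam$, the following are equivalent.
\begin{enumerate}
\item $\fam$ is laminar.
\item For all admissible $\bar\alpha$, satisfiability of $\langcd_\fam$-formulas in $\bar\alpha$-models is decidable.
\item Satisfiability of $\langd_\fam$-formulas in Z models is decidable.
\end{enumerate}
For the family of all indices, they hold iff there are at most two agents.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:dec} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem~\ref{thm:undec} with $K=\ags$ gives $3\Rightarrow1$. \qed
\end{proof}

\subsection{Equality}

Lemma~\ref{lem:block}.1 allows several nodes to stand for the same point. With equality, a frame condition can force witnesses to be shared, and shared witnesses can store counters. The condition below is admissible except for its use of equality.

\begin{theorem}[equality]\label{thm:eq}
For two agents, satisfiability in the full language $\langcd$ is undecidable over models in which both relations are preorders with at most six successors per point.
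\end{theorem}
\begin{proof}
Call the agents $0$ and $1$. Take a machine whose transitions change at most one counter each. By storing parities in the states and inserting idle transitions, we can arrange the following without affecting the existence of an infinite run. Each state $p$ has an agent $i(p)$ and records the parities $\epsilon_1(p),\epsilon_2(p)$ of the counters. Every transition changes the agent. Counter $k$ is incremented from $p$ only if $i(p)=\epsilon_k(p)$, and decremented only if $i(p)\neq\epsilon_k(p)$.

Use variables $t_\tau$ for transitions, $x_{k,\epsilon}$ for $k\in\{1,2\}$ and $\epsilon\in\{0,1\}$, and $z$ for zero. Let $T_p$ be the disjunction of the $t_\tau$ with source $p$. Let $\gamma$ say that the $t_\tau$ and $x_{k,\epsilon}$ are pairwise exclusive, and that for $\tau$ from $p$ to $p'$, with $i=i(p)$ and $\epsilon_k=\epsilon_k(p)$, the variable $t_\tau$ implies
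$$\begin{array}{ll}
\Diamond_iT_{p'}\wedge\bigwedge_{k,\epsilon}\Diamond_ix_{k,\epsilon}\wedge\bigwedge_k\Diamond_\ags x_{k,\epsilon_k},\quad\\[.5ex]
\Diamond_i(x_{k,1-\epsilon_k}\wedge\neg z\wedge\Diamond_ix_{k,\epsilon_k})&\text{if $\tau$ increments counter $k$,}\\
\Diamond_i(x_{k,\epsilon_k}\wedge\neg z)&\text{if $\tau$ decrements it,}\\
\Diamond_i(x_{k,\epsilon_k}\wedge z)&\text{if $\tau$ tests it for zero.}
\end{array}$$
We show that $T_{p_0}\wedge\bigwedge_k\Diamond_\ags(x_{k,0}\wedge z)\wedge\Union_\ags\gamma$ is satisfiable iff there is an infinite run.

Suppose it is satisfied, and let $c$ be a reachable $t_\tau$-point. Then $R_i(c)$ consists exactly of $c$, a point $c'$ satisfying $T_{p'}$, and one point for each $x_{k,\epsilon}$. Call its $x_{k,\epsilon_k}$-point the \emph{$k$-th top} of $c$. The tops of $c'$ are $R_\ags$-successors of $c'$, so they also lie in $R_i(c)$.

Say that $u$ \emph{stores} $m$ for counter $k$ if there are points $u=u_m,\ldots,u_0$ such that $u_j$ satisfies $x_{k,j\bmod2}$, $u_j$ satisfies $z$ iff $j=0$, and $u_{j+1}R_{j\bmod2}u_j$. The initial tops store $0$. Suppose the tops of $c$ store the current counter values. Then $\tau$ is applicable, by the last two clauses. If $\tau$ leaves counter $k$ unchanged, $c'$ has the same $k$-th top. If it increments the counter from $m$, the new top falsifies $z$ and sees the old top, so it stores $m+1$. If it decrements the counter, then $u_{m-1}\in R_i(c)$, so the new top is $u_{m-1}$. Iterating gives an infinite run.

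Conversely, given an infinite run, take a point $c_n$ for each step, labelled by its transition. Represent each counter by a stack of cells, starting with one cell of value $0$. An increment from $m$ creates a cell of value $m+1$, with an $(m\bmod2)$-\emph{link} to the old top. A decrement follows the link. Label cells by their counter and parity, and make $z$ true at the cells of value $0$.

Let $i$ be the agent of step $n$. For each counter, the \emph{partner} of the top is the target of its $i$-link if it has one, the new cell if the counter is incremented, and otherwise a fresh cell of the opposite parity with no links. The first two cases exclude each other. Let $R_i(c_n)$ consist of $c_n$, $c_{n+1}$, the two tops and their partners. Let $R_{1-i}(c_n)$ consist of $c_n$, the tops and the targets of their $(1-i)$-links. A cell sees itself and, for agent $j$, the target of its $j$-link.

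The target of a $j$-link has no $j$-link, and $R_i(c_{n+1})\subseteq R_i(c_n)$. So both relations are preorders with at most six successors per point. The formula holds at $c_0$. \qed
\end{proof}

\section{Discussion}\label{sec:con}

Treelike standard models remain useful when the frame conditions leave the relations undetermined. Compactness makes the necessary choices over every universal class, and this gives completeness for $\langd$. For admissible conditions and laminar indices the choices can be made regular, and this gives decidability for $\langcd$. Once the distributed knowledge of all agents is in the language, laminarity is exactly what guarantees decidability for all admissible conditions.

The dichotomy concerns all admissible conditions together. A particular logic, such as S5, can be decidable for every family. Our results also do not classify the non-laminar families in which no two properly overlapping indices have a common superset. The simplest of these has $\{1,2\}$ and $\{1,3\}$ as its only non-singleton members.

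Conditions with existential quantifiers, notably the confluence of S4.2, are not treated, apart from seriality. Logics whose frame conditions need equality, such as S4.4, fall under Theorem~\ref{thm:comp} but not under Theorem~\ref{thm:dec}. We have not determined the complexity of the decision problem. Finally, we do not know for which admissible conditions the axioms of Section~\ref{sec:comp}, together with the usual fixed-point axiom and induction rule for $\Union_H$, are complete for $\langcd$.

\end{document}
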